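# The Price of Adaptive Pairing in Top-$k$ Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for fixed-confidence top-$k$ identification from pairwise comparisons can stop when a likelihood-ratio statistic crosses a threshold that is valid for every sampling rule. We ask how much evidence for a wrong top-$k$ set can be produced by the choice of pairs alone, when every outcome is honest. For $n$ items, polynomial horizons $T\ge n^{2+\varepsilon}$, exploration level $\rho\le n^{-\varepsilon}$ and risk $n^{-n}\le\delta\le 1/3$, we show that the smallest valid threshold is
$$\log\frac1\delta+\frac n2\log\min\Big\{\frac Tn,\ \frac1\rho,\ n^2\Big\}\pm O(n\log\log n).$$
The result holds for every $k$ and covers Bradley–Terry and Gaussian comparisons. The usual log-determinant threshold therefore has the optimal leading constant up to $T=n^3$. Beyond that point the price of adaptivity saturates at about $\log n!$, which we attain with a mixture over orderings. The lower bound comes from a simple rating-based scheduler. We also show that, for exponentially small $\delta$, no other stopping statistic avoids a price of this order.

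## 1 Introduction

Consider a platform that ranks language models by pairwise votes and announces its top $k$ once the data are convincing. Suppose that every vote is honest and the statistical model is correct. The platform still decides which two models meet next, and it may use earlier votes to decide. How much evidence for a wrong list can it produce in this way?

The answer determines how long an honest experiment must run. Goldberger and Rudi (2026) give a top-$k$ algorithm that is optimal as the risk $\delta$ tends to zero. It stops when a generalized likelihood ratio (GLR) exceeds a threshold, and the error guarantee holds for every sampling rule. Besides $\log(1/\delta)$, the threshold contains the log-determinant of the comparison Laplacian, which can be as large as $\frac n2\log(t/n)$ after $t$ comparisons. They identify the threshold as the main weakness of their method at moderate $\delta$, and ask whether it can be tightened.

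There are reasons to expect a large improvement. A wrong answer concerns the sign of one utility difference, and in the unconstrained Gaussian model with a fixed design, the threshold $\log(n^2/\delta)$ suffices. Moreover, known worst cases for adaptive regression tune real-valued covariates, whereas a scheduler can only name two items.

**Contributions.** We determine the optimal threshold, including its leading constant (Theorem 3.2).

- We construct a scheduler under which the GLR favors a wrong set by nearly the whole log-determinant term, with probability tending to one, for $n^{2+\varepsilon}\le T\le n^3$ (Theorem 6.3).
- We give an explicit threshold that matches this lower bound. It also captures the two ways in which the price is capped: by forced exploration, and at $\log n!$ (Proposition 4.1).
- We show that the price is not specific to the GLR. The same scheduler can collect Kullback–Leibler information $(1-o(1))\,n\log n$ against every alternative, while no $\delta$-correct rule with $\delta\le e^{-Cn}$ is able to stop (Theorem 6.4).

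**Organization.** Section 2 discusses earlier work. Section 3 sets up the problem and states the main theorem. Section 4 gives the stopping rule, Section 5 the scheduler, and Section 6 its guarantees. All proofs are in the appendix.

## 2 Related Work

### 2.1 Stopping Thresholds

GLR stopping in pure exploration was developed by Garivier and Kaufmann (2016). The threshold of Goldberger and Rudi (2026) uses the Gaussian mixture of Abbasi-Yadkori et al. (2011), and its overhead is of order $n\log t$. Treating each pair as a separate arm in Kaufmann and Koolen (2021) gives order $n^2\log\log t$.

Jedra and Proutière (2020) and Whitehouse et al. (2023) obtain bounds that improve when the design is well conditioned. The spectral part of our threshold is of this known type. The other part uses a prior on orderings. It was suggested by Truell et al. (2021), who show that the one-sample MLE in a diagonally dominant Gaussian model is supported on the path through the sorted coordinates. We analyze both parts by the variational argument that Lee et al. (2024) use for generalized linear models.

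### 2.2 Inference from Adaptively Collected Data

Lai and Wei (1982) discuss a regression in which the design follows the running mean of the noise and the estimated slope is inconsistent. Khamaru et al. (2021) and Lattimore (2023) show that adaptivity makes inference on one linear functional pay for the whole dimension. Chen et al. (2026) give lower bounds for unregularized self-normalized martingales. These constructions choose covariates from a continuum.

Our scheduler borrows from this work the idea of following a running estimate. What is new is its implementation by pairs, the proof that almost all of the resulting error falls on one boundary pair, and the sharp constant. Inflated scales under adaptive pairing have also been reported in educational assessment (Bramley, 2015; Hamilton and Tawn, 2024). To our knowledge, no matching upper and lower bounds were known for thresholds in pairwise-comparison models.

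## 3 Model and Main Result

### 3.1 Pairwise Comparison Model

We use the model of Goldberger and Rudi (2026). Utilities lie in
$$\Theta=\Big\{\theta\in\mathbb R^n:\ \sum_i\theta_i=0,\ \|\theta\|_\infty\le R\Big\}.$$
Comparing $i<j$ returns a real outcome $Y$ with density $e^{\eta Y-A(\eta)}$ with respect to a fixed measure, where $\eta=\theta_i-\theta_j$.

**Assumption 1.** $0<A''\le\bar\sigma^2$ on $\mathbb R$.

Thus $A$ is smooth and centered outcomes are $\bar\sigma^2$-sub-Gaussian. Set $\underline a=\min_{|\eta|\le2R}A''(\eta)$ and $\kappa=\bar\sigma^2/\underline a$.

A *sampling rule* chooses $(i_s,j_s)$ as a function of the past. With $x_s=e_{i_s}-e_{j_s}$, the log-likelihood and the Laplacian are
$$\ell_t(\theta)=\sum_{s\le t}\big[Y_s\,x_s^\top\theta-A(x_s^\top\theta)\big],\qquad \mathcal L_t=\sum_{s\le t}x_sx_s^\top .$$
We write $\|y\|_t^2=y^\top\mathcal L_ty$, and $\lambda_2(\mathcal L_t)$ for the second smallest eigenvalue.

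### 3.2 Evidence and Safe Thresholds

Fix $1\le k<n$. Let $\Theta^{\rm gap}$ be the set of parameters with a unique top-$k$ set $S^*(\theta)$. For a $k$-set $S$, let
$$\mathrm{Alt}(S)=\{\theta'\in\Theta:\ \theta'_j\ge\theta'_i\text{ for some }i\in S,\ j\notin S\}.$$
Let $\hat\theta_t$ maximize $\ell_t$ on $\Theta$, and let $\hat S_t$ be its top-$k$ set, with ties broken arbitrarily. The *evidence* is
$$Z(t)=\ell_t(\hat\theta_t)-\max_{\theta'\in\mathrm{Alt}(\hat S_t)}\ell_t(\theta').$$
This is the stopping statistic of Goldberger and Rudi.

For the true parameter $\theta$, define
$$F_t(y):=\ell_t(\theta+y)-\ell_t(\theta)=\langle V_t,y\rangle-K_t(y),\tag{1}$$
where
$$V_t=\sum_{s\le t}\big(Y_s-A'(x_s^\top\theta)\big)x_s,\qquad K_t(y)=\sum_{s\le t}B_{x_s^\top\theta}(x_s^\top y).$$
Here $B_\eta(z)=A(\eta+z)-A(\eta)-A'(\eta)z$ is the KL divergence of one comparison. The *information* collected by time $t$ is
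$$\mathcal I(t)=\min\{K_t(y):\ \theta+y\in\mathrm{Alt}(S^*(\theta))\}.$$
In the notation of Goldberger and Rudi, $\mathcal I(t)=t\,\Gamma(\hat w_t^{\rm emp};\theta)$.

We measure exploration by the spectral gap. If a share $\rho$ of the comparisons is spread evenly over all pairs, then $\lambda_2(\mathcal L_t)\ge\rho t/n$. Taking $\rho=0$ imposes no condition.

**Definition 3.1.** Let $\tau_b$ be the first $t$ with $\lambda_2(\mathcal L_t)\ge\rho t/n$ and $Z(t)\ge b$. The level $b$ is *safe* if
$$\mathbb P_\theta\big(\tau_b\le T,\ \hat S_{\tau_b}\ne S^*(\theta)\big)\le\delta$$
for every sampling rule and every $\theta\in\Theta^{\rm gap}$. Let $\beta^*(T,\rho,\delta)$ be the infimum of the safe levels.

### 3.3 The Optimal Threshold

Fix $\varepsilon\in(0,1/3]$. We consider the range
$$n^{2+\varepsilon}\le T\le n^{1/\varepsilon},\qquad 0\le\rho\le n^{-\varepsilon},\tag{2}$$
and set
$$\Psi=\frac n2\log\min\Big\{\frac Tn,\frac1\rho,n^2\Big\}.$$
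Constants $C,c>0$ may change between lines. They and all asymptotic notation as $n\to\infty$ depend only on $A$, $R$ and $\varepsilon$.

**Theorem 3.2.** For all sufficiently large $n$, every $k$, every $(T,\rho)$ satisfying (2), and every $\delta\in[n^{-n},1/3]$,
$$\Big|\beta^*(T,\rho,\delta)-\log\frac1\delta-\Psi\Big|\le Cn\log\log n .$$

Since $\Psi\ge\frac\varepsilon2 n\log n$, the error term is of lower order. For example, with $\rho=0$, fixed $\delta$ and $T=n^a$,
$$\frac{\beta^*}{n\log n}\longrightarrow\begin{cases}(a-1)/2,&2<a\le3,\\ 1,&a\ge3.\end{cases}$$
With fixed regularization, the log-determinant threshold is at most $\log(1/\delta)+\frac n2\log(T/n)+O(n)$. It is therefore optimal to first order in the first regime.

## 4 Stopping Rule

Let $\zeta=1/\log(4n\log(e/\delta))\le1/2$ and $\lambda_t=\max\{1,\lambda_2(\mathcal L_t)\}$. Define
$$c_1(t)=\frac12\log\det\Big(I_n+\frac{2\kappa}{\zeta\lambda_t}\mathcal L_t\Big)+2\zeta\underline a\,nR^2\,\mathbf 1\{\lambda_2(\mathcal L_t)<1\},$$
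$$c_2(t)=\log n!+(n-1)\log\Big(3\sqrt{\kappa/\zeta}\,\log\big(2+8R\bar\sigma\sqrt{2t}\big)\Big),$$
$$\beta(t,\delta)=\frac1{1-\zeta}\Big[\log\frac{2\log_2^2(8t)}{\delta}+\min\{c_1(t),c_2(t)\}\Big].$$
The rule stops when $Z(t)\ge\beta(t,\delta)$.

**Proposition 4.1.** Let $n\ge2$, $\delta\in(0,1)$ and $\theta\in\Theta^{\rm gap}$. Under any sampling rule, with probability at least $1-\delta$, the following hold for all $t\ge1$:

1. $\ell_t(\hat\theta_t)-\ell_t(\theta)<\beta(t,\delta)$.
2. If $Z(t)\ge\beta(t,\delta)$, then $\hat S_t=S^*(\theta)$.
3. If $\mathcal I(t)\ge4\kappa\beta(t,\delta)$, then $Z(t)\ge\beta(t,\delta)$.

To see where $c_2$ comes from, sort the coordinates of the error $\hat\theta_t-\theta$. If consecutive spacings are known to small relative error, then so are all pairwise differences, whichever pairs were compared. Describing the order costs $\log n!$, and describing each spacing costs only an iterated logarithm.

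For fixed $n$ and $\delta\to0$, we have $\beta(t,\delta)\le(1+o(1))\log(1/\delta)+O(\log t)$. The threshold thus keeps the growth needed for asymptotic optimality.

## 5 Algorithm

We now construct the scheduler behind the lower bound. Assume (2), write $L=\log n$, and set
$$N_1=\big\lceil\max\{\rho T/n,\,L^4\}\big\rceil,\qquad m=\Big\lfloor L^{-4}\min\big\{\sqrt{T/(nN_1)},\,n\big\}\Big\rfloor,$$
$$\Lambda=N_1^{-1/2},\qquad h=\Lambda/m,\qquad N_0=nmN_1,$$
$$D=\lceil (hL)^{-2}\rceil,\qquad s_0=\lceil L^{16}N_1\rceil,\qquad W=\lceil m/L^6\rceil .$$

### 5.1 The Instance

There are $k-1$ *high* items with utility $R/4$ and $n-k-1$ *low* items with utility $-R/4$. The remaining items $u=1$ and $v=2$ have utilities $0$ and $g$, where $|g|<\Lambda$. Centering gives $\theta^g\in\Theta$ with $\|\theta^g\|_\infty\le R/2$.

Let $S$ consist of $v$ and the high items, and let $S'$ consist of $u$ and the high items. The true top-$k$ set is $S$ for $g>0$ and $S'$ for $g<0$.

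### 5.2 Anchors and Movers

Choose *anchors* $p_1,\dots,p_{m-1}$ from the larger of the high and low groups, and give them the largest labels. Put $p_0=v$ and $p_m=u$. The scheduler treats $p_j$ as if it had rating $jh$, although all anchors are equally strong.

Assign the remaining items of each group to starting positions $W+1,\dots,m-W-1$. Within a group, use the same number of items at every position, and as many as possible. The assigned items are *movers*, and the others are *spare*. There are at least $n-3m$ movers.

Mover $a$ has starting position $i_a$. Its comparisons with all anchors have the same parameter $\eta_a\in\{0,\pm R/2\}$. Put $\sigma_a^2=A''(\eta_a)$.

### 5.3 Sampling Rule

**Algorithm 1 (Anchor ladder).**

1. Compare $p_1$ with every other item $N_1$ times.
2. For $j=1,\dots,m$, compare $p_{j-1}$ with $p_j$ exactly $N_0$ times.
3. Compare each spare item with $p_1$ a further $D$ times.
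4. For each mover $a$, set $\mu_0=0$ and repeat for $s=1,\dots,D$:
   - Let $o_s$ be $\lfloor\mu_{s-1}/h\rfloor$ clipped to $[-W,W]$.
   - Compare $a$ with $p_{i_a+o_s}$, observe $Y$, and set $\xi_s=Y-A'(\eta_a)$.
   - Update $\mu_s=\mu_{s-1}+\xi_s/(\sigma_a^2(s+s_0))$.

The numbers $\eta_a$ are constants built into the rule, which does not depend on $g$. For Bradley–Terry comparisons with $k=1$, step 4 is ordinary matchmaking: a win or loss changes the rating by $\pm2/(s+s_0)$, and the next opponent has about the same rating.

A mover's outcomes are pure noise. However, pure noise is also what one would see if the anchor ratings were real and the matchmaking worked well. The maximized likelihood prefers this second explanation by about $\frac12\log(D/s_0)\approx\log m$ per mover. The effect ends when the uncertainty in the rating reaches the spacing between anchors. Since $m<n$, this explains the cap at $n\log n$.

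## 6 Theoretical Guarantees of Algorithm 1

Let $t$ be the deterministic length of Algorithm 1. For large $n$ we have $t\le T$ and $\lambda_2(\mathcal L_t)\ge\rho T/n$ (Appendix B). All statements below are under $\theta^g$, uniformly in $0\le g<\Lambda$.

A *ladder vector* is a vector $y$ with $y_{p_j}=jh$, with value $h$ on spare items, and with $y_a=i_ah+\chi_a$ on movers, where $|\chi_a|\le\Lambda$. For large $n$, centering $\theta^g+y$ gives a point of $\Theta^{\rm gap}$ with top-$k$ set $S'$. Let $\pi$ be the law on ladder vectors under which the $\chi_a$ are independent, each distributed as $N(0,1/(\sigma_a^2s_0))$ conditioned on $[-\Lambda,\Lambda]$.

The first lemma shows that ladder vectors explain the data well.

**Lemma 6.1.** With probability $1-o(1)$, some ladder vector $y^*$ satisfies $F_t(y^*)\ge\Psi-Cn\log L$, and
$$\int e^{F_t(y)}\,\pi(dy)\ge e^{-Cn}.$$

The second shows that the score $V_t$ is concentrated on the single contrast between $u$ and $v$.

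**Lemma 6.2.** There is a deterministic $\Phi$ with $2\Psi-Cn\log L\le\Phi\Lambda\le CnL$ such that, with probability $1-o(1)$,
$$\big|\langle V_t,y\rangle-\Phi\,(y_u-y_v)\big|\le\sqrt{n\log L}\;\|y\|_t\qquad\text{for all }y\in\mathbb R^n.$$

Consequently, a parameter can share the likelihood gain only if it ranks $u$ above $v$.

**Theorem 6.3 (False evidence).** If $0\le g\le\Lambda/L$, then with probability $1-o(1)$,
$$\hat S_t=S'\qquad\text{and}\qquad Z(t)\ge\Psi-Cn\log\log n.$$

For $\rho=0$, the true gap $g$ may be of order $(\log n)^{-3}$. The data then strongly support the wrong order of two items that polylogarithmically many direct comparisons would separate.

Increasing the gap gives a statement about all stopping rules. As usual, a strategy is $\delta$-correct if it stops almost surely and errs with probability at most $\delta$ on every instance in $\Theta^{\rm gap}$.

**Theorem 6.4 (Unusable information).** Let $g=(1-1/L)\Lambda$. With probability $1-o(1)$, we have $\mathcal I(t)\ge(1-o(1))\Psi$. Nevertheless, every $\delta$-correct strategy that follows Algorithm 1 up to time $t$ has a stopping time $\tau$ satisfying
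$$\mathbb P_{\theta^g}(\tau\le t)\le e^{Cn}\delta+o(1).$$

Thus, when $\log(1/\delta)$ is a large multiple of $n$, information of order $\Psi$ is necessary in the worst case over sampling rules. By Proposition 4.1(3), it is also sufficient.

## 7 Conclusions

The choice of pairs alone can produce evidence $\frac n2\log\min\{T/n,1/\rho,n^2\}$ for a wrong top-$k$ set, and to first order no more. For $n^{2+\varepsilon}\le T\le n^3$, a substantially smaller GLR threshold must therefore use some property of the design or of the sampling rule, such as forced exploration.

The lower bounds are asymptotic in $n$. Their logarithmic factors are not optimized, and we make no numerical claim for small instances. Theorem 3.2 covers constant $\delta$, but Theorem 6.4 is informative only for $\delta\le e^{-Cn}$. The optimal price over all stopping statistics at constant $\delta$ remains open.

---

## Notation

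Write $F_t^*=\ell_t(\hat\theta_t)-\ell_t(\theta)$. The functions $F_t$, $K_t$ and $\|\cdot\|_t$ do not change when a constant is added to all coordinates. Assumption 1 gives
$$K_t(y)\le\tfrac{\bar\sigma^2}2\|y\|_t^2\ \text{ for all }y,\qquad K_t(y)\ge\tfrac{\underline a}2\|y\|_t^2\ \text{ if }\theta+y\in\Theta.\tag{3}$$
First-order optimality of $\hat\theta_t$ on the convex set $\Theta$ gives
$$\ell_t(\hat\theta_t)-\ell_t(\theta')\ge\tfrac{\underline a}2\|\hat\theta_t-\theta'\|_t^2\qquad(\theta'\in\Theta).\tag{4}$$

## A Proof of Proposition 4.1

**Outline.** We bound $F_t^*$ by the logarithms of two families of mixture martingales, and then apply Ville's inequality.

Let $e=\hat\theta_t-\theta$. For a fixed probability measure $P$ on $\mathbb R^n$, the process $M_t^P=\int e^{F_t}dP$ is a nonnegative martingale with mean one. Let $\nu$ be any distribution, possibly depending on the data, whose mean equals $e$ up to a constant vector. Jensen's inequality and a Taylor expansion at $e$ give
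$$F_t^*\le\log M_t^P+\tfrac{\bar\sigma^2}2\,\mathbb E_\nu\|y-e\|_t^2+\mathrm{KL}(\nu\|P).\tag{5}$$

**Gaussian priors.** For $j\ge0$, let $P_j=N(0,\lambda^{-1}I_n)$ with $\lambda=\zeta\underline a2^j$. Take $\nu=N(e,(\lambda I_n+\bar\sigma^2\mathcal L_t)^{-1})$. The last two terms of (5) sum to
$$\tfrac\lambda2\|e\|_2^2+\tfrac12\log\det(I_n+\bar\sigma^2\mathcal L_t/\lambda).$$
Choose $j$ with $2^j\le\lambda_t<2^{j+1}$. If $\lambda_2(\mathcal L_t)\ge1$, then $e\perp\mathbf 1$ and (4) give $\frac\lambda2\|e\|_2^2\le\zeta F_t^*$. Otherwise $j=0$ and $\frac\lambda2\|e\|_2^2\le2\zeta\underline anR^2$. In both cases,
$$(1-\zeta)F_t^*\le\log M_t^{P_j}+c_1(t).$$

**Ordering priors.** For $j\ge0$, put $\omega=2^{-j/2}/\bar\sigma$ and $Q=\log(2+8R/\omega)$. Define $P_j'$ as follows. Order the items uniformly at random and set the first coordinate to zero. Draw the $n-1$ successive increments independently with density
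$$\frac{1}{2Q(|z|+\omega)},\qquad |z|\le8R+\omega .$$

Choose $j$ with $t\le2^j<2t$. Let $d_1,\dots,d_{n-1}\in[0,4R]$ be the spacings of the sorted coordinates of $e$, and put $\alpha=\sqrt{\zeta/\kappa}\le1$. Under $\nu$, use the order that sorts $e$, and draw increment $l$ uniformly from the interval with center $d_l$ and radius $\alpha(d_l+\omega)$, independently over $l$.

On that interval $|z|+\omega\le2(d_l+\omega)$, so the density ratio of each increment is at most $2Q/\alpha$. By data processing,
$$\mathrm{KL}(\nu\|P_j')\le\log n!+(n-1)\log(2Q/\alpha).$$
For any two items $i,i'$, the spacings between them are nonnegative and sum to $|e_i-e_{i'}|$. Hence
$$\mathrm{Var}_\nu(y_i-y_{i'})=\frac{\alpha^2}3\sum_{l\text{ between }i,i'}(d_l+\omega)^2\le\frac{2\alpha^2}3\big[(e_i-e_{i'})^2+(n-1)\omega^2\big].$$
Summing over the $t$ comparisons and using (4), the middle term on the right of (5) is at most $\zeta F_t^*+(n-1)/3$. Since $2\exp(1/3)<3$,
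$$(1-\zeta)F_t^*\le\log M_t^{P_j'}+c_2(t).$$

**Conclusion.** By Ville's inequality and a union bound, with probability at least $1-\delta$, both martingales of every index $j$ stay below $2(j+1)(j+2)/\delta$ at all times. Both indices chosen above satisfy $j+2\le\log_2(8t)$, because $\lambda_t\le2t$. This proves part 1.

If $\hat S_t\ne S^*(\theta)$, then $\theta\in\mathrm{Alt}(\hat S_t)$ and so $Z(t)\le F_t^*$. This proves part 2.

For part 3, write $\beta=\beta(t,\delta)$ and take $\theta'\in\mathrm{Alt}(S^*(\theta))$. By (3), $\|\theta'-\theta\|_t\ge2\sqrt{2\beta/\underline a}$. By part 1 and (4), $\|e\|_t\le\sqrt{2\beta/\underline a}$. The triangle inequality and (4) give $\ell_t(\hat\theta_t)-\ell_t(\theta')\ge\beta>0$. Thus $\hat S_t=S^*(\theta)$ and $Z(t)\ge\beta$. ∎

## B Preliminaries on Algorithm 1

**Parameters.** For large $n$, the definitions and (2) give
$$n^{\varepsilon/3}\le m\le n/L^4,\qquad \Lambda\le L^{-2},\qquad n^{1+\varepsilon/2}\le D\le T,$$
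$$h\sqrt D\le2/L,\qquad mN_0h^2=n,\qquad L/\sqrt{s_0}\le\Lambda L^{-7}<Wh.$$
The length of the algorithm is at most $3nm^2N_1\le3T/L^8$. The star in step 1 gives $\lambda_2(\mathcal L_t)\ge N_1\ge\rho T/n$. Finally,
$$H:=\sum_{s=1}^D\frac1{s+s_0}=2\log m+O(\log L),\qquad (n-3m)H\ge2\Psi-Cn\log L.\tag{6}$$

**Resistance bounds.** By Cauchy–Schwarz along the path in step 2,
$$|y_{p_i}-y_{p_j}|\le\sqrt{m/N_0}\,\|y\|_t=\Lambda n^{-1/2}\|y\|_t .\tag{7}$$
Each mover or spare item has $D$ comparisons with anchors, so its coordinate is within $\|y\|_t/\sqrt D$ of that of some anchor. Therefore
$$\max_{i,j}|y_i-y_j|\ge R/8\quad\Longrightarrow\quad\|y\|_t\ge c\sqrt n\,L^2.\tag{8}$$

**Nonadaptive comparisons.** Steps 1–3 consist of at most $2n$ batches, each repeating one pair a fixed number of times. Let $\mathcal E_0$ be the sum over batches of (sum of centered outcomes)$^2$/(batch size). The terms are independent and have bounded second moments by sub-Gaussianity. Chebyshev's inequality gives $\mathcal E_0\le Cn$ with probability $1-o(1)$.

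**Regular movers.** All anchors have the same utility. Hence a mover's $\xi_1,\dots,\xi_D$ are i.i.d. with mean zero and variance $\sigma_a^2$. Different movers are independent. Within a group, the law of $(\xi_s,\mu_s,o_s)_{s\le D}$ does not depend on the starting position.

Let $r_s=\mu_{s-1}-h\lfloor\mu_{s-1}/h\rfloor\in[0,h)$. Call a mover *regular* if, for all $0\le s\le D$ and all integers $|o|\le W$:

- **(R1)** $|\mu_s|\le L/\sqrt{s_0}$ and $|\mu_D-\mu_s|\le L/\sqrt{s+s_0}$.
- **(R2)** $\big|\sum_{l\le s}\xi_l\mathbf 1\{o_l\ge o\}\big|\le L\sqrt s$.
- **(R3)** $\big|\sum_{l\le D}\xi_lr_l\big|\le1$.
- **(R4)** $\sum_{l\le D}\xi_l^2/(\sigma_a^2(l+s_0))\ge H-1$.

The quantities in (R1)–(R3) are martingale sums. Their sub-Gaussian variance proxies are at most $C/s_0$, $C/(s+s_0)$, $Cs$ and $C/L^2$, respectively. Each inequality therefore fails with probability at most $2e^{-cL^2}$.

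The summands in (R4) are independent and nonnegative, their means sum to $H$, and their second moments sum to at most $C/s_0$. The lower-tail Chernoff bound gives failure probability at most $e^{-cs_0}$.

There are polynomially many conditions, so all movers are regular with probability at least $1-e^{-cL^2}$. A regular mover is never clipped, and so $ho_s=\mu_{s-1}-r_s$.

## C Proof of Lemma 6.1

**Outline.** Each mover's likelihood gain telescopes, and the nonadaptive comparisons cost only $O(n)$.

Fix a regular mover and write $\sigma=\sigma_a$. Take a ladder vector with
$$|\chi_a-\mu_D|\le(D+s_0)^{-1/2}.\tag{9}$$
By (R1), this interval lies in $[-\Lambda,\Lambda]$. Put $z_s=\chi_a-\mu_s$, so that $|z_s|\le2L/\sqrt{s+s_0}$. The mover's comparisons in step 4 contribute
$$f_a(\chi_a)=\sum_{s=1}^D\big[\xi_s(z_{s-1}+r_s)-B_{\eta_a}(z_{s-1}+r_s)\big]$$
to $F_t(y)$. For $|z|\le1$ we have $B_{\eta_a}(z)\le\sigma^2z^2/2+C|z|^3$. The error terms are all $O(1)$:
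$$\Big|\sum\xi_sr_s\Big|\le1,\qquad \sum|z_{s-1}|r_s\le CLh\sqrt D,\qquad \sum r_s^2\le Dh^2,$$
$$\sum|z_{s-1}+r_s|^3\le C\big(L^3s_0^{-1/2}+Dh^3\big).$$
Therefore $f_a(\chi_a)\ge\sum_s[\xi_sz_{s-1}-\sigma^2z_{s-1}^2/2]-C$.

The update rule says that $\xi_s=\sigma^2(s+s_0)(z_{s-1}-z_s)$. It follows that
$$\xi_sz_{s-1}-\frac{\sigma^2}2z_{s-1}^2=\frac{\sigma^2}2\Big[(s-1+s_0)z_{s-1}^2-(s+s_0)z_s^2\Big]+\frac{\xi_s^2}{2\sigma^2(s+s_0)}.$$
Summing over $s$ and using (9) and (R4), we obtain
$$f_a(\chi_a)\ge\frac{\sigma^2s_0}2\chi_a^2+\frac H2-C.\tag{10}$$

For any ladder vector, the sum of $(x_s^\top y)^2$ is at most $4n$ in step 1, equals $n$ in step 2, and is zero in step 3. By Cauchy–Schwarz and (3), these steps contribute at least $-\sqrt{5n\mathcal E_0}-\frac52\bar\sigma^2n\ge-Cn$ to $F_t(y)$.

Let $y^*$ take $\chi_a=\mu_D$ for each mover. Then (6) and (10) give $F_t(y^*)\ge\Psi-Cn\log L$.

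Under $\pi$, the density of $\chi_a$ on $[-\Lambda,\Lambda]$ is at least $c\sqrt{s_0}\exp(-\sigma^2s_0\chi_a^2/2)$. Integrating over the interval (9) and using (10),
$$\mathbb E_\pi e^{f_a(\chi_a)}\ge c\sqrt{\frac{s_0}{D+s_0}}\;e^{H/2}\ge c .$$
Multiplying over the movers and including steps 1–3 proves the second claim. ∎

## D Proof of Lemma 6.2

**Outline.** We write each mover's score as a flow along the path $p_0,\dots,p_m$. Evenly spread starting positions make the mean flow constant away from the ends, and a constant flow contributes a multiple of $y_u-y_v$.

**The flow.** Let $\nabla_j=y_{p_j}-y_{p_{j-1}}$. For a mover $a$, put $\bar\xi_a=D^{-1}\sum_s\xi_s$ and
$$J_a(o)=-\sum_{s=1}^D(\xi_s-\bar\xi_a)\mathbf 1\{o_s\ge o\}.$$
This vanishes unless $-W<o\le W$. Since $\sum_s(\xi_s-\bar\xi_a)=0$, the mover's contribution to $\langle V_t,y\rangle$ in step 4 is
$$\sum_s\xi_s\big(y_a-y_{p_{i_a+o_s}}\big)=\bar\xi_a\sum_s\big(y_a-y_{p_{i_a+o_s}}\big)+\sum_oJ_a(o)\nabla_{i_a+o}.$$
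Define
$$\Phi_j=\sum_aJ_a(j-i_a),\qquad \Phi=\frac1{m-2W-1}\sum_a\sum_o\mathbb EJ_a(o).$$
We have $\sum_j\nabla_j=y_u-y_v$ and $N_0\sum_j\nabla_j^2\le\|y\|_t^2$. Cauchy–Schwarz therefore gives
$$\big|\langle V_t,y\rangle-\Phi(y_u-y_v)\big|\le\big(\sqrt{\mathcal E_0}+\sqrt{\mathcal E_1}+\sqrt{\mathcal E_2}\big)\|y\|_t,\tag{11}$$
where
$$\mathcal E_1=\sum_aD\bar\xi_a^2,\qquad \mathcal E_2=\frac1{N_0}\sum_{j=1}^m(\Phi_j-\Phi)^2.$$
Both $\mathcal E_0$ and $\mathcal E_1$ have mean $O(n)$. We show the same for $\mathcal E_2$.

**One mover.** Suppose $a$ is regular. Fix $o$, and put $d=|oh-\mu_D|$ and $s^*=\min\{D,\lfloor L^2/d^2\rfloor\}$, with $s^*=D$ if $d=0$.

We have $o_s\ge o$ exactly when $\mu_{s-1}\ge oh$. By (R1), this indicator is constant for $s>s^*$. Subtracting that constant from all the indicators does not change $J_a(o)$, and leaves only the first $s^*$ terms. Applying (R2), including its case $o=-W$, gives
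$$|J_a(o)|\le2L\sqrt{s^*}+s^*|\bar\xi_a|\le3L\sqrt{s^*}\le\frac{CL^2}{h+|oh-\mu_D|}.$$

For an irregular mover we use $|J_a(o)|\le2\sum_s|\xi_s|$. This bound has polynomially bounded moments, and irregularity has probability at most $e^{-cL^2}$. By Cauchy–Schwarz, its contribution to the following expectations is $o(1)$. Hence
$$\sum_o\mathbb E|J_a(o)|\le CL^3/h,\qquad\sum_o\mathbb EJ_a(o)^2\le CL^4/h^2 .$$

**All movers.** Let $q\le2n/m$ be the number of movers at each starting position. If $2W<j\le m-2W$, then $j-i$ covers all of $(-W,W]$ as $i$ runs over the starting positions. For these $j$ we have $\mathbb E\Phi_j=\Phi$ exactly. For the other $4W$ values of $j$, we have $|\mathbb E\Phi_j-\Phi|\le CqL^3/h$.

Independence of the movers gives $\sum_j\mathrm{Var}\,\Phi_j\le CnL^4/h^2$. Since $N_0h^2=n/m$,
$$\mathbb E\mathcal E_2\le C\,\frac mn\big(nL^4+Wq^2L^6\big)\le Cn .$$
By Markov's inequality, with probability $1-o(1)$ each of $\mathcal E_0,\mathcal E_1,\mathcal E_2$ is at most $(n\log L)/9$. Then (11) is the claimed inequality.

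**The value of $\Phi$.** We have $\sum_oJ_a(o)=-\sum_s(\xi_s-\bar\xi_a)o_s$, and $o_s$ is determined before $\xi_s$. Therefore
$$h\sum_o\mathbb EJ_a(o)=\mathbb E\Big[\bar\xi_a\sum_sho_s\Big]=\mathbb E\Big[\bar\xi_a\sum_s(\mu_{s-1}-r_s)\Big]+o(1),$$
where irregular movers are handled as before. The rounding term is at most $\bar\sigma h\sqrt D=O(1)$ in absolute value, and
$$\mathbb E\Big[\bar\xi_a\sum_s\mu_{s-1}\Big]=\frac1D\sum_{l=1}^D\frac{D-l}{l+s_0}\in[H-1,H].$$
Thus $\Phi\Lambda=mq\,(H+O(1))$. The bounds on $\Phi$ follow from $n-3m\le mq\le2n$ and (6). ∎

## E Proofs of the Theorems

### E.1 Proof of Theorem 6.3

Work on the events of Lemmas 6.1 and 6.2. By (1) and (3), every $y$ with $\theta^g+y\in\Theta$ satisfies
$$F_t(y)\le\Phi(y_u-y_v)+\sqrt{n\log L}\,\|y\|_t-\tfrac{\underline a}2\|y\|_t^2,\tag{12}$$
where $0\le\Phi\Lambda\le CnL$. Suppose $\theta^g+y\in\mathrm{Alt}(S')$. There are two cases.

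- If it ranks $v$ at least as high as $u$, then $y_u-y_v\le g\le\Lambda/L$. So (12) is at most $Cn\log L$.
- Otherwise it closes a true gap of at least $R/8$. Then (8) gives $\|y\|_t\ge c\sqrt nL^2$, while (7) gives $\Phi(y_u-y_v)\le C\sqrt nL\|y\|_t$. So (12) is negative.

Thus $F_t\le Cn\log L$ at every point corresponding to $\mathrm{Alt}(S')$. On the other hand, Lemma 6.1 gives $F_t^*\ge\Psi-Cn\log L$, which is larger for large $n$. Hence $\hat\theta_t\notin\mathrm{Alt}(S')$, so $\hat S_t=S'$. Subtracting the two bounds gives the bound on $Z(t)$. ∎

### E.2 Proof of Theorem 3.2

**Upper bound.** In the stated range, $\zeta$ is of order $1/L$. Suppose $t\le T$ and $\lambda_2(\mathcal L_t)\ge\rho t/n$. Then $t/(n\lambda_t)\le\min\{T/n,1/\rho\}$. Since $\operatorname{tr}\mathcal L_t=2t$, the AM–GM inequality gives
$$c_1(t)\le\frac n2\log\min\{T/n,1/\rho\}+Cn\log L.$$
Also $c_2(t)\le nL+Cn\log L$. The bracket defining $\beta(t,\delta)$ is $O(nL)$, so the factor $1/(1-\zeta)$ adds $O(n)$. Therefore
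$$\beta(t,\delta)\le\log(1/\delta)+\Psi+Cn\log L.\tag{13}$$
By Proposition 4.1(2), the right side is a safe level.

**Lower bound.** Put $b_0=\log(1/\delta)+\Psi-Cn\log L$, with $C$ large. We first find a sampling rule and a deterministic $t'\le T$ such that $\lambda_2(\mathcal L_{t'})\ge\rho T/n$ and
$$\mathbb P_{\theta^0}\big(Z(t')\ge b_0\big)>2\delta.\tag{14}$$
If $\log(1/\delta)<4n$, this follows from Theorem 6.3 with $g=0$, since $2\delta\le2/3$.

Otherwise, let $d_0=B_\Lambda(-\Lambda)$, which is of order $\Lambda^2$. After Algorithm 1, compare $u$ with $v$ a further
$$N_2=\big\lfloor(\log(1/\delta)-2n)/d_0\big\rfloor\le CnLN_1$$
times. Then $t'=t+N_2\le T$. Let $\Xi$ be the sum of these outcomes, each centered by $A'(0)$. The log-likelihood ratio of parameter $\Lambda$ against parameter $0$ for this block is
$$X=\Lambda\Xi-N_2B_0(\Lambda).$$
Under parameter $\Lambda$, it has mean $N_2d_0$ and variance $O(nL)$. By Chebyshev's inequality, the event
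$$E=\{\log(1/\delta)-3n\le X\le\log(1/\delta)-n\}$$
then has probability at least $1/2$. Changing measure gives $\mathbb P_{\theta^0}(E)\ge e^n\delta/2$. The event $E$ is independent of the first $t$ comparisons.

On $E$ we have $0\le\Lambda\Xi\le CnL$. Moreover,
$$F_{t'}(y^*)=F_t(y^*)+X,\qquad F_{t'}(y)\le F_t(y)+\Xi\,(y_u-y_v).$$
So the right side of (12), with $\Phi+\Xi$ in place of $\Phi$, bounds $F_{t'}(y)$. The two cases of Section E.1 apply unchanged. We obtain $Z(t')\ge b_0$ with probability at least $e^n\delta/4$, which proves (14).

Now take any $b\le b_0$. By (14), $\mathbb P_{\theta^0}(\tau_b\le T)>2\delta$. The output cannot equal both $S$ and $S'$, so one of the events
$$\{\tau_b\le T,\ \hat S_{\tau_b}\ne S\},\qquad\{\tau_b\le T,\ \hat S_{\tau_b}\ne S'\}$$
has probability greater than $\delta$ under $\theta^0$.

The KL divergence between the laws of the first $T$ comparisons under $\theta^0$ and $\theta^g$ is at most $T\bar\sigma^2g^2/2$. The same event thus has probability greater than $\delta$ for all sufficiently small $|g|$. The first event is an error when $g>0$, and the second when $g<0$. Hence $b$ is not safe. ∎

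### E.3 Proof of Theorem 6.4

**Information.** By Proposition 4.1(1) and (13) with $\delta=1/n$, we have $F_t^*\le\Psi+Cn\log L$ with probability $1-o(1)$. Work on this event and that of Lemma 6.2, and let $\theta^g+y\in\mathrm{Alt}(S)$.

If $y_u-y_v<g$, then $y$ closes a true gap of at least $R/8$. By (3) and (8), $K_t(y)\ge cnL^4\ge\Psi$.

If $y_u-y_v\ge g=(1-1/L)\Lambda$, then
$$K_t(y)=\langle V_t,y\rangle-F_t(y)\ge\Phi g-\sqrt{n\log L}\,\|y\|_t-F_t^* .$$
Here $\Phi g\ge2\Psi-Cn\log L$, so (3) gives
$$K_t(y)\ge\Psi-Cn\log L-C\sqrt{n\log L\;K_t(y)}.$$
Since $\Psi\le nL$, either $K_t(y)\ge\Psi$ or $K_t(y)\ge\Psi-Cn\sqrt{L\log L}$. Hence $\mathcal I(t)\ge(1-o(1))\Psi$.

**Stopping.** Continue Algorithm 1 to time $t$ even if the strategy has stopped. Let $G$ be the event that the strategy stops by time $t$ and outputs $S$, and let $M=\int e^{F_t}d\pi$.

For every ladder vector $y$, the centered parameter $\theta^g+y$ has top-$k$ set $S'$. It therefore gives $G$ probability at most $\delta$. Averaging over $\pi$ yields $\mathbb E_{\theta^g}[M\mathbf 1_G]\le\delta$. By Lemma 6.1,
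$$\mathbb P_{\theta^g}(G)\le e^{Cn}\delta+\mathbb P_{\theta^g}(M<e^{-Cn})\le e^{Cn}\delta+o(1).$$
Any other output is an error under $\theta^g$ and has probability at most $\delta$. Adding the two bounds and enlarging $C$ completes the proof. ∎
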